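# Steady-State Response of Reset Control Systems: Counterexamples to Convergence Under the $H_\beta$ Condition, and Conditions That Restore It

Claude

*Autonomous unpublished manuscript*

**Abstract**—Closed-loop frequency analysis of reset control systems relies on a theorem by which the $H_\beta$ condition guarantees a unique, globally attracting periodic response to every sinusoid. This theorem is shown to be false: a loop with a stable plant may satisfy the condition and have no solution with the period of the input. Results that replace it are then proved. The $H_\beta$ condition, together with explicit inequalities at the input frequency, gives global exponential convergence. For Clegg integrators and stable first-order elements, a non-strict $H_\beta$ condition with a sign restriction on $\beta$ gives convergence at all high frequencies. Conversely, convergence fails at all high frequencies if the loop without the reset state is exponentially unstable. Conditions for low frequencies and for multi-harmonic inputs are also given.

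**Index Terms**—Convergence, frequency-domain analysis, $H_\beta$ condition, reset controllers.

## I. Introduction

Linear controllers can be tuned in the frequency domain because a stable linear loop has one periodic response to a sinusoid, whatever its initial state. Reset controllers, such as the Clegg Integrator (CI) [1] and the First Order Reset Element (FORE) [2], are non-linear. For them this property must be proved before a frequency response can be defined.

In open loop the reset instants are fixed by the input, and the question is settled in [3]. In closed loop they depend on the state. Existence and local stability of forced oscillations have been studied in [4], and the $H_\beta$ condition for quadratic stability is developed in [5].

The closest work is that of Dastjerdi et al. [6, Lemma 2 and Theorem 1]. It states that, under the $H_\beta$ condition, a loop with zero initial controller state and with reset instants tending to infinity is uniformly exponentially convergent and has a steady state with the period of the input. This statement is the basis of the convergence test in [7, Corollary 1] and of the analysis in [8]. Incremental stability conditions are available for hybrid integrator-gain systems [9], whose states do not jump.

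The statement of [6] cannot be strengthened as it stands, because it is false. Its proof asserts that the reset sequences of any two solutions merge, and then neglects their mismatch, which is a first-order effect. This paper gives counterexamples and proves the following replacements.

- Under the $H_\beta$ condition, three scalar inequalities at a given frequency imply global exponential convergence (Theorem 1).
- Convergence holds at all high frequencies if the $H_\beta$ condition holds with $\beta=0$. For a CI or a stable FORE, a non-strict version with $\beta B_r\ge0$ suffices. Convergence fails at all high frequencies if the loop without the reset state is exponentially unstable (Theorem 2).
- Convergence holds at all low frequencies if the $H_\beta$ condition holds with one specific $\beta$ and a ramp response has finitely many resets, all transversal (Theorem 3).
- At other frequencies a solution with the period of the input need not exist, even with $\beta=0$ and a stable plant of arbitrarily small gain (Theorem 4).
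- The test of Theorem 1 extends to multi-harmonic inputs (Theorem 5). However, no non-trivial loop with a CI or stable FORE and a linear part of relative degree at least two is convergent for all such inputs (Theorem 6).

The positive results allow any initial controller state and assume nothing about the transient reset sequence. Theorem 2 also covers a positioning loop from [6] that satisfies the $H_\beta$ condition for no $\beta$. Two ideas are borrowed: proving contraction by bounding saltation matrices [10], and viewing a fast input as a dither [11].

Section II fixes the setting. Sections III and IV treat sinusoidal and periodic inputs, Section V gives examples, and Section VI concludes.

## II. Preliminaries

The closed loop of [6] can be written as

$$
\begin{aligned}
\dot x_r&=A_rx_r+B_re, &\dot\zeta&=A_0\zeta+bx_r+B_ww,\\
e&=c\zeta+Dw, & x_r(t^+)&=A_\rho x_r(t)\ \text{ if } e(t)=0.
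\end{aligned}\tag{1}
$$

Here $x_r\in\mathbb R^{n_r}$, $\zeta\in\mathbb R^{n_p}$, and $w$ contains the reference $r$ and the disturbance. In the notation of [6], $e=e_R$, $c=C_{e_R}$, $b=B_uC_r$ and $A_0=A+B_uD_rC_{e_R}$. Thus $A_0$ describes the loop with $x_r$ held at zero. Let $x=(x_r,\zeta)$ and

$$
\bar A=\begin{bmatrix}A_r&B_rc\\ b&A_0\end{bmatrix},\quad
\bar A_\rho=\begin{bmatrix}A_\rho&0\\0&I\end{bmatrix},\quad
B_0=\begin{bmatrix}I\\0\end{bmatrix},\quad
U=\begin{bmatrix}A_rA_\rho-A_\rho A_r\\ b(A_\rho-I)\end{bmatrix},\quad
\bar C=[0\ \ c].
$$

The $H_\beta$ *condition* requires $\rho=\rho^T>0$ and $\beta$ such that $A_\rho^T\rho A_\rho<\rho$ and $H(s)=[\rho\ \ \beta c](sI-\bar A)^{-1}B_0$ is strictly positive real, this realization being minimal. By the Kalman–Yakubovich–Popov (KYP) lemma it yields $P=P^T>0$ with

$$
B_0^TP=[\rho\ \ \beta c],\qquad P\bar A+\bar A^TP<0. \tag{2}
$$

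The following is assumed throughout.

**Assumption 1.** $\bar A$ is Hurwitz and $A_\rho^T\rho A_\rho<\rho$ for some $\rho>0$. The input is a periodic trigonometric polynomial. The steady state $e_L$ of $e$ in the base linear system, that is (1) without resets, is not identically zero.

On $\mathbb R^{n_r}$ let $|s|^2=s^T\rho s$, so that $\gamma:=\|A_\rho\|<1$. Matrix norms are induced norms.

A *solution* is a left-continuous function $x$ with two properties at every $t$. First, $x(t^+)=\bar A_\rho x(t)$ if $e(t)=0$, and $x(t^+)=x(t)$ otherwise. Second, on some interval $(t,t+\epsilon)$ the differential equations hold and $e\ne0$. This is the usual notion, extended past accumulation points of resets.

A left-continuous function that is non-increasing on some $[t,t+\epsilon)$ for every $t$ is non-increasing. Differential inequalities can therefore be integrated across resets. The number of resets in $[\tau,t)$ is denoted by $N(\tau,t)$, with the conventions $A_\rho^0=I$ and $A_\rho^\infty=0$.

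**Lemma 1.** Every initial condition gives a unique solution on $[t_0,\infty)$. If $A_\rho=0$ and $c\zeta+Dw$ vanishes identically along no solution of $\dot\zeta=A_0\zeta+B_ww$, then resets do not accumulate.

The proof is in Appendix A.

**Definition 1.** System (1) is *convergent* for a $T$-periodic input if it has a $T$-periodic solution $\bar x$ such that, for some non-reset instant $t_*$ of $\bar x$, the point $\bar x(t_*)$ is globally asymptotically stable for the map $x(t_*)\mapsto x(t_*+T)$. It is *exponentially convergent* if, in addition, each bounded set of initial states has constants $C$ and $q<1$ with

$$|x(t_*+nT)-\bar x(t_*)|\le Cq^n|x(t_*)-\bar x(t_*)|.$$

Sampling is used because two solutions that reset at slightly different instants briefly differ by a full jump. Uniform convergence in the sense of [12], which is claimed in [6], implies convergence in the sense of Definition 1.

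A reset is *regular* if $\dot e(t^-)\dot e(t^+)\neq0$. The next lemma is the standard saltation formula; see [10].

**Lemma 2.** Suppose a solution has finitely many resets in $[t_1,t_2]$, all regular and interior. Then nearby solutions have the same number of resets, and their reset instants and $x(t_2)$ depend smoothly on $x(t_1)$. The Jacobian of $x(t_1)\mapsto x(t_2)$ is the ordered product of the flow matrices $e^{\bar A\tau}$ and, at each reset, of

$$S=\bar A_\rho+\frac{Ux_r(t)\,\bar C}{\dot e(t^-)}. \tag{3}$$

*Proof.* Smoothness follows from the implicit function theorem, which also gives smoothness in any parameter entering the equations smoothly. No extra reset appears, since $\dot e(t^+)\ne0$. A perturbation $\delta x$ shifts the reset by $\delta t=-\bar C\delta x/\dot e(t^-)$ and becomes $\bar A_\rho\delta x-(\dot x(t^+)-\bar A_\rho\dot x(t^-))\delta t$. As $e(t)=0$, the bracket equals $Ux_r(t)$. ∎

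Hence, if the loop is exponentially convergent and $\bar x$ has finitely many resets per period, all regular, then $\zeta(t)$, $e(t)$ and the reset instants converge exponentially as well.

## III. Closed-Loop Response to Sinusoidal Inputs

In this section $w$ is a sinusoid of frequency $\omega$, with arbitrary amplitudes and phases, and $h=\pi/\omega$.

### A. Stability and Convergence

Suppose (2) holds. Set $K=-\rho^{-1}\beta$ and $\Pi=[I\ \ {-Kc}]=\rho^{-1}B_0^TP$. For $z=(z_r,\xi)$, completing the square gives

$$|z|^2:=z^TPz=|\Pi z|^2+\xi^TQ\xi,\qquad Q>0. \tag{4}$$

On $\ker\Pi$ one has $z^TP\bar Az=\xi^TQ(A_0+bKc)\xi$, so $A_0+bKc$ is Hurwitz. The linear loop obtained by imposing $x_r=Ke$ therefore has a unique periodic solution $\zeta_K$. Let

$$v=c\zeta_K+Dw,\qquad z=x-(Kv,\zeta_K),\qquad f=(A_rK+B_r)v-K\dot v.$$

Substitution in (1) gives

$$\dot z=\bar Az+B_0f,\qquad e=v+\bar Cz,\qquad \dot e=\dot v+\bar C\bar Az. \tag{5}$$

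Moreover $\Pi z=x_r-Ke$. A reset thus multiplies $\Pi z$ by $A_\rho$ and leaves $\xi$ unchanged, so it cannot increase $|z|$.

If $v\equiv0$, then $f\equiv0$ and $e_L\equiv0$, which is excluded. After scaling $(x,w)$ and shifting time, one may therefore assume $v=\sin\omega t$.

Choose $\alpha,\mu>0$ such that, for all $z$,

$$\alpha|z|^2\le -z^TP\bar Az,\qquad |z|\,|\Pi z|\le-\mu\, z^TP\bar Az.$$

The choice $\mu=1/\alpha$ is always admissible. Let $F=\max_t|f(t)|$, $c_0=\|\bar C\|$, $c_1=\|\bar C\bar A\|$ and

$$R_1=\mu F,\qquad R_2=\frac{2F}{(1-\gamma)\omega}\Big(1+\frac{\|\bar AB_0\|}{\alpha}\Big),\qquad R=\min(R_1,2R_2).$$

**Lemma 3.** Every solution satisfies, for $t\ge t_0$,

$$|z(t)|\le R_1+e^{-\alpha(t-t_0)}\max(|z(t_0)|-R_1,0), \tag{6}$$

$$|z(t)|\le R_2+e^{-\alpha(t-t_0)}|z(t_0)|. \tag{7}$$

*Proof.* During flow with $|z|>R_1$,

$$|z|\tfrac{d}{dt}|z|\le z^TP\bar Az+F|\Pi z|\le\Big(1-\frac{R_1}{|z|}\Big)z^TP\bar Az\le-\alpha|z|(|z|-R_1).$$

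Resets do not increase $|z|$, so (6) follows.

Let $\sigma(t)=\int_{t_0}^tA_\rho^{N(\tau,t)}f(\tau)\,d\tau$. Each set $\{\tau:N(\tau,t)=n\}$ is an interval, over which the integral of $f$ has norm at most $2F/\omega$. Hence $|\sigma|\le2F/((1-\gamma)\omega)$. The function $\chi=z-B_0\sigma$ flows according to $\dot\chi=\bar A\chi+\bar AB_0\sigma$. A reset multiplies $\Pi\chi=\Pi z-\sigma$ by $A_\rho$, so it does not increase $|\chi|$. This gives (7). ∎

**Theorem 1.** Suppose the $H_\beta$ condition holds and, at the frequency $\omega$,

$$c_0R<1,\qquad m:=\omega\sqrt{1-c_0^2R^2}-c_1R>0,\qquad \|\bar A_\rho\|+\frac{c_0\|U\|R}{m}<e^{\alpha\pi/\omega}. \tag{8}$$

Then (1) is exponentially convergent. The steady state satisfies $\bar x(t+h)=-\bar x(t)$ and has exactly two resets per period, both regular.

*Proof.* Take $R'>R$ for which (8) still holds, and let $m'$ be the corresponding value of $m$. Let $\mathcal B$ be the closed ball about $0$ of radius $R'$ if $R=R_1$, and of radius $R'/2$ otherwise. By Lemma 3, solutions starting in $\mathcal B$ satisfy $|z|\le R'$. Moreover, all solutions eventually stay in $\mathcal B$, uniformly on bounded sets.

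Define $\Phi:z(-h/2)\mapsto-z(h/2)$. The system is invariant under $(t,z)\mapsto(t+h,-z)$, so $\Phi^2$ is the period map.

Let $z(-h/2)\in\mathcal B$. Then $e(-h/2)<0<e(h/2)$. The zeros of $e$ in $[-h/2,h/2]$ lie in the subinterval where $|\sin\omega t|\le c_0R'$, and there $\dot e\ge m'$ by (5). There is thus exactly one reset, and it is regular. At that instant $|x_r|=|\Pi z|\le R'$. Lemma 2 gives

$$\|D\Phi\|\le e^{-\alpha h}\big(\|\bar A_\rho\|+c_0\|U\|R'/m'\big)=:q<1\quad\text{on }\mathcal B.$$

Since $\mathcal B$ is convex, $\Phi$ is $q$-Lipschitz on it. Every orbit of $\Phi$ eventually stays in $\mathcal B$, so it is Cauchy and converges geometrically to a unique fixed point. By Lemma 3 this point is interior to $\mathcal B$, hence exponentially stable. It generates $\bar x$. ∎

**Remark 1.** When (8) holds, $\bar x$ has only odd harmonics and no subharmonics, and the pseudo-sensitivities of [6] are well defined. Different $P$ and $\beta$ may be used at different frequencies.

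### B. High Frequency Analysis

The $H_\beta$ condition is not assumed here. For large $\omega$, $j\omega$ is not an eigenvalue of $A_0$, so the change of variables above can be made with $K=0$. It gives $z=(x_r,\xi)$ with

$$\dot z=\bar Az+B_0B_r\sin\omega t,\qquad e=\sin\omega t+c\xi,\qquad z(t^+)=\bar A_\rho z(t)\ \text{ if }e(t)=0. \tag{9}$$

Let $\Phi$ be defined as before. Constants below depend only on the loop.

**Lemma 4.** For all small $h$, $\Phi$ has a fixed point $\bar z=O(h)$, whose solution has one reset per half period, and this reset is regular.

(a) If $A_0$ is Hurwitz, $\bar z$ is exponentially stable and attracts exponentially a ball about $0$ whose radius does not depend on $h$.

(b) If $A_0$ has an eigenvalue with positive real part, $\bar z$ is unstable.

*Proof.* Let $z_0=z(-h/2)$ satisfy $|z_0|\le\varepsilon$. Gronwall's inequality gives $z(t)=O(|z_0|+h)$ on $[-h/2,h/2]$. For small $\varepsilon$ and $h$, the argument of Theorem 1 shows that there is one reset, at which $\dot e(t^\pm)\ge\omega/2$. By (3), $S=\bar A_\rho+O(h|z_0|+h^2)$. Expanding the two flow matrices gives

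$$-D\Phi(z_0)=\begin{bmatrix}A_\rho+O(h)&O(h)\\ O(h)&I+hA_0+O(h|z_0|+h^2)\end{bmatrix}. \tag{10}$$

The map $z\mapsto(I+\bar A_\rho)^{-1}(\Phi(z)+\bar A_\rho z)$ has derivative $O(h)$ on the $\varepsilon$-ball and value $O(h)$ at $0$. It therefore has a fixed point $\bar z=O(h)$, which is a fixed point of $\Phi$.

(a) Let $Q_0A_0+A_0^TQ_0=-I$ and $V(u)=|u_1|^2+u_2^TQ_0u_2$ for $u=(u_1,u_2)$. By (10),

$$V(D\Phi\,u)-V(u)\le-(1-\gamma^2-Ch)|u_1|^2+Ch|u_1||u_2|-h(1-C\varepsilon-Ch)|u_2|^2.$$

Fix $\varepsilon$ small. For small $h$ the right side is at most $-hV(u)/C'$, with $C'>0$. Thus $\Phi$ is a contraction in the norm $\sqrt V$ on the $\varepsilon$-ball. The largest $V$-ball about $\bar z$ inside that ball is invariant, and it contains a fixed ball about $0$.

(b) Divide the last $n_p$ rows of $(1+h\lambda)I+D\Phi(\bar z)$ by $h$. By (10), the resulting determinant tends to $\det(I-A_\rho)\det(\lambda I-A_0)$, locally uniformly in $\lambda$. By Rouché's theorem, $-D\Phi(\bar z)$ has an eigenvalue $1+h\lambda_0+o(h)$ for each eigenvalue $\lambda_0$ of $A_0$. Its modulus exceeds one if $\operatorname{Re}\lambda_0>0$. ∎

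The global step uses the following non-strict, sign-restricted version of (2).

**Condition $H_+$.** The reset element is of first order, with $A_r\le0$, $B_r\ne0$ and $b\neq0$. There exist $P=P^T>0$ and $\epsilon>0$ such that

$$B_0^TP=[\rho\ \ \beta c],\qquad\beta B_r\ge0,\qquad z^TP\bar Az\le-\epsilon\,\xi^T\xi\quad\text{for all }z=(z_r,\xi). \tag{11}$$

**Lemma 5.** Under $H_+$ there is a constant $C$ such that, for all small $h$, every solution of (9) eventually satisfies $|z|\le Ch$, uniformly on bounded sets of initial states.

The proof is in Appendix B. A single reset may increase $z^TPz$ in the coordinates (9), so the proof estimates the combined effect of all resets.

**Theorem 2.** Consider (1) with a sinusoidal input. In each case below, $\omega_h$ depends only on the loop.

(i) If the $H_\beta$ condition holds with $\beta=0$, or if $H_+$ holds, there is $\omega_h$ such that the conclusions of Theorem 1 hold for all $\omega\ge\omega_h$.

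(ii) If $A_0$ has an eigenvalue with positive real part, there is $\omega_h$ such that (1) is not convergent for any $\omega\ge\omega_h$, even if the $H_\beta$ condition holds.

*Proof.* (i) If the $H_\beta$ condition holds with $\beta=0$, then $\|\bar A_\rho\|=1$, $F=|B_r|$, $R=O(1/\omega)$ and $m/\omega\to1$. The left side of the last inequality in (8) is $1+O(\omega^{-2})$, while the right side exceeds $1+\alpha\pi/\omega$. Theorem 1 applies.

Under $H_+$, setting $z_r=0$ in (11) gives

$$\beta B_r(c\xi)^2+\xi^TP_{22}A_0\xi\le-\epsilon\,\xi^T\xi,$$

where $P_{22}$ is the lower right block of $P$. Hence $A_0$ is Hurwitz. By Lemma 5, for small $h$ all solutions reach the ball of Lemma 4(a), uniformly on bounded sets.

(ii) A convergent system has only one $2h$-periodic solution, and that solution is stable. Lemma 4(b) provides an unstable one. By Lemma 2, its non-zero multipliers are the same for every non-reset sampling instant. ∎

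**Corollary 1.** Let $n_r=n_p=1$, $A_r\le0$, $bB_rc\ne0$ and $A_0\neq0$. Then (1) is convergent at all sufficiently high frequencies if and only if $A_0<0$.

*Proof.* Necessity is Theorem 2(ii). If $A_0<0$, take $P=\operatorname{diag}(|b|,|B_rc|)$. If $bB_rc<0$, the cross terms in $z^TP\bar Az$ cancel. If $bB_rc>0$, then $P\bar A$ is symmetric, and it is negative definite because $\bar A$ is Hurwitz. In both cases $H_+$ holds. ∎

### C. Low Frequency Analysis

Suppose $A_r$ is invertible and (2) holds with $\beta=\rho A_r^{-1}B_r$. Then $f=-K\omega\cos\omega t$ in (5). The scaled state $u=z/\omega$ satisfies

$$\dot u=\bar Au-B_0K\cos\omega t,\qquad u(t^+)=u-B_0(I-A_\rho)\Pi u\ \text{ if }\ \frac{\sin\omega t}{\omega}+\bar Cu=0. \tag{12}$$

This system extends smoothly to $\omega=0$, where the trigger signal is $t+\bar Cu$. Its *ramp response* is the solution for $\omega=0$ that equals $u_*=\bar A^{-1}B_0K$ for all sufficiently negative $t$.

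**Theorem 3.** Suppose $A_r$ is invertible, the $H_\beta$ condition holds with $\beta=\rho A_r^{-1}B_r$, and the ramp response has $k<\infty$ resets, all regular. Then (1) is exponentially convergent for all sufficiently small $\omega$. The steady state satisfies $\bar x(t+h)=-\bar x(t)$ and has $2k$ resets per period.

*Proof.* Let $R'=\mu|K|+1$ and $\mathcal B=\{|u|\le R'\}$. The proof of (6) shows that $\mathcal B$ is invariant and absorbs bounded sets, also for $\omega=0$, and that $|u_*|\le\mu|K|$. Put $\Theta=\pi c_0R'+1$. On $[\Theta,h-\Theta]$ one has $\omega^{-1}\sin\omega t\ge2\Theta/\pi>c_0R'$, so solutions in $\mathcal B$ do not reset there.

On $\mathcal B$, the map $\Phi:u(-\Theta)\mapsto-u(h-\Theta)$ is therefore the map $\Phi_1:u(-\Theta)\mapsto u(\Theta)$ followed by an affine map with Lipschitz constant at most $e^{-\alpha(h-2\Theta)}$.

Let $u_L$ be the sinusoidal solution of the flow equation in (12). It is bounded uniformly for small $\omega$, and $-u_L(h-\Theta)=u_L(-\Theta)\to u_*$ as $\omega\to0$. Hence $\Phi(\mathcal B)$ shrinks to $u_*$.

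By Lemma 2, $\Phi_1$ is Lipschitz, uniformly for small $\omega$, on a closed ball $\mathcal N\subset\mathcal B$ about $u_*$, and solutions from $\mathcal N$ have $k$ resets in $[-\Theta,\Theta]$. For small $\omega$, $\Phi$ maps $\mathcal B$ into the interior of $\mathcal N$ and is a contraction on $\mathcal N$. The claim follows. ∎

### D. Non-Existence of Periodic Solutions

Consider a FORE in feedback with a plant $G$, realized minimally:

$$\dot x_r=-x_r+e,\qquad A_\rho=0,\qquad y=Gx_r,\qquad e=\sin t-y. \tag{13}$$

**Theorem 4.** Let $\varepsilon>0$ and let $k\ge1$ be an integer. There is a stable, strictly proper, rational $G$, whose impulse response satisfies $\|g\|_1<\varepsilon$, such that (13) satisfies the $H_\beta$ condition with $\beta=0$ and has no solution of period $2\pi k$.

The plant will return a delayed echo of each jump. A large jump causes an extra reset, and an extra reset makes the next jump too small to cause another.

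*Proof. Step 1: the plant.* The function $X(\theta)=\int_\theta^\pi e^{t-\pi}\sin t\,dt$ is positive and strictly decreasing on $[0,\pi)$. Choose $\varphi\in(0,\pi/12)$ and $\kappa$ with

$$\kappa X(\varphi)<\sin\varphi<\kappa X(0). \tag{14}$$

Taking $\varphi$ small ensures $2\kappa<\min(\varepsilon,1/4)$. Let $\Delta=(2k-1)\pi+\varphi$ and

$$g_\delta=\frac\kappa\delta\big(\mathbf 1_{[\Delta,\Delta+\delta]}-\mathbf 1_{[\Delta-\delta,\Delta]}\big).$$

Linear combinations of $e^{-nt}$, $n\ge1$, are dense in $L_1(0,\infty)$. Choose such a combination $g$ with $\|g-g_\delta\|_1\le\delta$. For small $\delta$, $\|g\|_1<\min(\varepsilon,1/4)$.

With $\rho=1$ and $\beta=0$, $H=1/(s+1+G)$. This is strictly positive real because $|G|\le1/4$ in the closed right half-plane and $G(\infty)=0$. Its realization is minimal because that of $G$ is.

*Step 2: estimates.* Suppose a $2\pi k$-periodic solution exists. The constants in $O(\cdot)$ below do not depend on $\delta$, on $g$ or on the solution.

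From $\|x_r\|_\infty\le\|e\|_\infty\le1+\|x_r\|_\infty/4$ one obtains $|x_r|,|e|\le4/3$, $|y|\le1/3$ and $|\dot x_r|\le3$. All resets thus lie in the *windows* $|t-n\pi|\le\pi/6$, and each window contains at least one. Call $t-n\pi$ the *phase* of $t$.

Up to an error of $4\delta/3$, $y(t)$ is $\kappa$ times the mean of $x_r$ over the left half of $I_t=[t-\Delta-\delta,\,t-\Delta+\delta]$ minus $\kappa$ times its mean over the right half. Also, $|x_r(s)|\le\frac43(s-\tau)$ for all $s>\tau$ if $\tau$ is a reset instant. Consequently:

(a) If $I_t$ contains no reset, $|y(t)|\le2\delta$.

(b) If $\tau$ is the first reset in $I_t$, then $y(t)=\kappa x_r(\tau)\big(1-|t-\Delta-\tau|/\delta\big)+O(\delta)$.

(c) $\int|y|=O(\delta)$ over any interval of length $2\pi$, because $x_r$ has uniformly bounded variation on intervals of bounded length.

*Step 3: location of the resets.* Let $\theta_*$ be the least phase of any reset. If $t$ lies in a window and has phase below $\theta_*+\varphi-\delta$, then $I_t$ contains no reset, so $|y(t)|\le2\delta$. A reset of such a phase $\theta$ satisfies $|\theta|\le3\delta$. In particular $|\theta_*|\le3\delta$.

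Every reset is therefore either *early*, with $|\theta|\le3\delta$, or *late*, with $\theta\ge\varphi-4\delta$. Since $e$ has opposite signs at the phases $\pm3\delta$, the first reset $\tau_n$ of window $n$ is early. Let $\theta_n$ be the phase of the last reset of window $n$. Integrating (13) from that reset and using (c) gives

$$x_r(\tau_{n+1})=(-1)^nX(\theta_n)+O(\delta). \tag{15}$$

*Step 4: contradiction.* Suppose window $n$ has no late reset. Then $\theta_n=O(\delta)$. The instant $t=\tau_{n+1}+\Delta$ lies in window $n+2k$ and has phase $\varphi+O(\delta)$. By (b), (14) and (15),

$$(-1)^ne(t)=\sin\varphi-\kappa X(0)+O(\delta)<0.$$

As $(-1)^ne>0$ at the end of that window, window $n+2k$ has a late reset. This contradicts periodicity.

Hence every window has a late reset. By (15), $|x_r|\le X(\varphi)+O(\delta)$ at each $\tau_n$, while $x_r=O(\delta)$ at the other early resets. Let $t$ be a late reset of least phase. Then $I_t$ can contain only early resets, so (a), (b) and (14) give

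$$|y(t)|\le\kappa X(\varphi)+O(\delta)<\sin(\varphi-4\delta)\le|\sin t|$$

for small $\delta$. This contradicts $e(t)=0$. ∎

**Remark 2.** By Lemma 1 the resets of (13) do not accumulate. They never cease, since otherwise $e$ would approach the non-zero sinusoid $e_L$. With $x_r(0)=0$, all hypotheses of [6, Theorem 1] therefore hold, and its conclusion fails.

## IV. Periodic Inputs

Equations (5) and (6) hold for any $T$-periodic input, without normalizing $v$. This gives the following extension of Theorem 1.

**Theorem 5.** Suppose the $H_\beta$ condition holds, and let $R=\mu F$. Suppose there is $m>0$ such that $|\dot v|\ge c_1R+m$ whenever $|v|\le c_0R$. If $v$ has $k$ zeros per period and

$$\big(\|\bar A_\rho\|+c_0\|U\|R/m\big)^k<e^{\alpha T},$$

then (1) is exponentially convergent, and the steady state has $k$ resets per period.

*Proof.* By compactness, the hypotheses persist for some $R'>R$ and some positive $m'<m$. By (6), the ball $|z|\le R'$ is invariant and absorbs bounded sets.

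In each period the set $\{|v|\le c_0R'\}$ consists of $k$ intervals, on each of which $v$ runs monotonically between $-c_0R'$ and $c_0R'$. By (5), a solution in the ball has exactly one reset in each interval, with $|\dot e(t^\pm)|\ge m'$, and no others. Sample at an instant outside these intervals. By Lemma 2, the period map is a contraction of the ball, and its fixed point is interior by (6). ∎

Some restriction on the input is unavoidable, as the next result shows.

**Theorem 6.** Let $n_r=1$, $A_r\le0$, $B_r\neq0$ and $cb=0$. Suppose that neither $c(sI-A_0)^{-1}b$ nor the base linear transfer function $S_e$ from $r$ to $e$ is identically zero. Then, for all but countably many $T$, there is a $T$-periodic trigonometric polynomial reference for which (1), with zero disturbance, is not convergent.

*Proof.* Scale $x_r$ so that $B_r=1$. Put $h=T/2$, $\omega=\pi/h$, $E=e^{\bar Ah}$ and $\bar b=(0,b)$. With $W=c(sI-A_0)^{-1}b$, the analytic function $\bar Ce^{\bar At}\bar b$ has Laplace transform $W/(1-W/(s-A_r))\not\equiv0$. For all but countably many $T$, therefore, $\bar CE\bar b\ne0$ and $S_e(jn\omega)\ne0$ for all odd $n$. Fix such a $T$. Then $e_L$ can be made any trigonometric polynomial with odd harmonics, by a reference of the same kind.

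Let $x_L$ be the base linear periodic response. Define

$$x(t)=x_L(t)+e^{\bar At}(I+E)^{-1}B_0\quad\text{on }(0,h],\qquad x(t+h)=-x(t).$$

This function satisfies the flow equations and jumps by $B_0$ at $t=0$. Its trigger signal is $e=e_L+\psi$, where $\psi$ does not depend on $r$. Since $\bar CB_0=\bar C\bar AB_0=0$, $\psi$ belongs to the space $\mathcal V$ of $C^1$ functions that change sign under a shift by $h$.

Suppose that $e>0$ on $(0,h)$ and, for some $m>0$,

$$e(0)=0,\qquad\dot e(0)=m,\qquad\int_0^he^{A_r(h-t)}e(t)\,dt=\frac{1+A_\rho e^{A_rh}}{1-A_\rho}. \tag{16}$$

Integrating the equation for $x_r$ over $(0,h]$ gives $x_r(0)=-1/(1-A_\rho)$. Hence $x_r(0^+)=A_\rho x_r(0)$, and $x$ is a periodic solution with regular resets.

For every small $m$, the function $(m/\omega)\sin\omega t+\kappa\sin^3\omega t$ meets these requirements for a suitable $\kappa>0$. The attainable signals $e_L+\psi$ form a dense affine subspace of $\mathcal V$. Such a subspace meets any closed affine subspace of finite codimension in a dense subset. Positivity on $(0,h)$ is an open condition within the subspace (16). The requirements can therefore be met by an attainable signal, with $e_L\not\equiv0$.

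Finally, $Ux_r(0)=\bar b$. By (3), the Jacobian of $x(-h/2)\mapsto-x(h/2)$ has trace

$$-\operatorname{tr}(E\bar A_\rho)-\bar CE\bar b/m.$$

For small $m$ its spectral radius exceeds one. The periodic solution is then unstable, which excludes convergence as in Theorem 2(ii). ∎

## V. Illustrative Examples

### A. A FORE With a First-Order Plant

Let $\dot x_r=-12x_r+24e$, $A_\rho=0$, $\dot y=-\lambda y+x_r$ and $e=r-y$. For $\lambda>-2$, the $H_\beta$ condition holds with $K=2$ and

$$|z|^2=\frac{(z_r+2\xi)^2}{2(\lambda+2)}+\xi^2,\qquad -z^TP\bar Az=10|\Pi z|^2+(\lambda+2)\xi^2.$$

For $\lambda>0$ it also holds with $K=0$ and

$$|z|^2=\frac{z_r^2}{24}+\xi^2,\qquad -z^TP\bar Az=12|\Pi z|^2+\lambda\xi^2.$$

In both cases $c_0=1$. If $-z^TP\bar Az=a_1|\Pi z|^2+a_2\xi^2$ with $a_1>a_2$, one may take $\alpha=a_2$ and $\mu=1/(2\sqrt{a_2(a_1-a_2)})$. Since $R\le R_1$, it suffices to check (8) with $R_1$.

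| $\lambda$ | $K$ | $\alpha$ | $R_1$ | $c_1$ | $\lVert\bar A_\rho\rVert$ | $\lVert U\rVert$ | (8) holds for |
|---|---|---|---|---|---|---|---|
| $2$ | $2$ | $4$ | $\omega/\sqrt{192}$ | $\sqrt{24}$ | $\sqrt{3/2}$ | $\sqrt{12}$ | $\omega\le8$ |
| $2$ | $0$ | $2$ | $\sqrt{0.3}$ | $\sqrt{28}$ | $1$ | $\sqrt{24}$ | $\omega\ge8$ |
| $-1$ | $2$ | $1$ | $\omega/\sqrt{18}$ | $\sqrt3$ | $\sqrt3$ | $\sqrt6$ | $\omega\le2.5$ |

On these ranges $m/\omega$ exceeds $0.46$, $0.47$ and $0.39$, respectively. The left side of the last inequality in (8) is then below $1.8$, $1+5.8/\omega$ and $3.3$. Thus the loop with $\lambda=2$ is exponentially convergent at every frequency.

The loop with $\lambda=-1$, for which $H=(s+1)/(2(s^2+11s+12))$, is exponentially convergent for $\omega\le2.5$. By Theorem 2(ii) it is not convergent at high frequency, and this can also be seen directly.

Let $r=\sin\omega t$ with $\omega\ge400$, $x_r(0)=0$ and $y(0)=3/4$. Write $x_r=\sigma+p$, where $\dot\sigma=-12\sigma+24r$, $\dot p=-12p-24y$, and both terms start at zero and are reset with $x_r$. Then $|\sigma|\le48/\omega\le0.12$.

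Suppose $y$ first reaches $1/2$ at $t_1$, and let $\hat y=\max_{[0,t_1]}y$. On this interval $-2\hat y\le p\le0$. While $y>1$ there is no reset and $\frac{d}{dt}(y+p/12)=\sigma-y<0$. Hence $\hat y\le1+\hat y/6$, so $\hat y\le6/5$ and $|\dot y|<3$.

It follows that $t_1>2\pi/\omega$ and that $1/2\le y\le3/4$ during the last period before $t_1$. That period contains a reset, so $|p(t_1)|\le36\pi/\omega<0.29$. Then $\dot y(t_1^-)>0.5-0.29-0.12>0$, a contradiction.

Thus $y>1/2$ for all $t\ge0$. In the same way, $y(0)=-3/4$ gives $y<-1/2$ for all $t\geq0$. Two solutions with the same input and zero initial controller state never approach each other.

### B. A CI on a Positioning Stage

The series controller of [6, Section V-A] is $k_p(1+\omega_i/s)(1+s/\omega_d)/(1+s/\omega_t)$, with the integrator replaced by a CI. The data are $k_p=14.35$, $\omega_i=20\pi$, $\omega_d=66.6\pi$, $\omega_t=600\pi$ and $G=8695/(s^2+4.36s+7627)$.

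Here $A_r=0$ and $cb=0$, so $B_0^TP\bar AB_0=\rho A_r+\beta cb=0$. The strict inequality in (2) is impossible, and the $H_\beta$ condition fails for every $\beta$. This agrees with the relative degree restriction in [7, Theorem 2].

Nevertheless $H_+$ holds. Take $1/\omega_d$ as the time unit and $B_r=1$. Then $-c(sI-A_0)^{-1}b=n/d$ where, after rounding,

$$n=0.856(s+1),\qquad d=0.111s^3+1.002s^2+2.890s+3.024.$$

These polynomials are coprime, so $(\bar A,B_0)$ is controllable, and $sd+n$ is Hurwitz by Routh's test. For $\rho=\beta=1$ one has $H=(d-n)/(sd+n)$ and

$$\operatorname{Re}H(j\nu)=\frac{1.86+0.77\nu^2+0.67\nu^4}{|j\nu\, d(j\nu)+n(j\nu)|^2},$$

where the coefficients are rounded and the $\nu^6$ terms cancel exactly.

The $\xi$-component $\Xi(s)$ of $(sI-\bar A)^{-1}B_0$ has denominator $sd+n$ and numerators of degree at most two. Hence $\operatorname{Re}H(j\nu)\ge\epsilon\,\Xi(j\nu)^*\Xi(j\nu)$ for some $\epsilon>0$ and all $\nu$. For a controllable pair with $\bar A$ Hurwitz, the non-strict KYP lemma [13] states that this inequality is equivalent to the existence of a symmetric $P$ with $B_0^TP=[\rho\ \ \beta c]$ and $z^TP\bar Az\le-\epsilon\,\xi^T\xi$.

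Along the unforced linear flow from $z$, $z^TPz\ge2\epsilon\int_0^\infty\xi^T\xi\,dt$. Since $b\ne0$, this gives $P>0$. By Theorem 2(i), the loop is exponentially convergent at all sufficiently high frequencies.

## VI. Conclusion

The $H_\beta$ condition guarantees neither the existence nor the attractivity of a response with the period of the input. Convergence has instead been proved under an explicit test at the input frequency, and at high and low frequencies under conditions on $\beta$ and, in the latter case, on a ramp response. The closed-loop frequency response is well defined wherever one of these results applies.

These conditions are sufficient and do not form a complete characterization. Outside the reach of (8), global high-frequency convergence remains open when $A_0$ is marginally stable, and when $A_0$ is Hurwitz but neither hypothesis of Theorem 2(i) holds.

## Appendix A: Proof of Lemma 1

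Along any solution of the flow equations, $e$ is analytic and approaches $e_L\not\equiv0$, so its zeros are isolated. A solution of (1) therefore extends uniquely a little beyond any instant at which it is defined. Left continuity then gives uniqueness.

For global existence it suffices to show that a solution on a bounded interval $[t_0,t^*)$ has a limit at $t^*$. Resets do not increase $|x_r|^2+\zeta^T\zeta$, so $x$ is bounded and its flow derivative is bounded by some $C$. Thus $\zeta$ has a limit, and so does $x_r$ unless resets accumulate at $t^*$. In that case $|x_r|$ has a limit $\ell$, because $|x_r(t)|-Ct$ is non-increasing. The resets force $\ell\le\gamma\ell$, so $x_r\to0$.

Now let $A_\rho=0$, and suppose that reset instants $t_k$ increase to $t^*$. Let $\phi$ be the signal $c\zeta+Dw$ along the solution of $\dot\zeta=A_0\zeta+B_ww$ through $\zeta(t^*)$. Since $x_r(t_k^+)=0$, variation of constants gives

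$$\sup|e-\phi|\le C(t^*-t_k)^2\sup|e|,$$

with suprema over $[t_k,t^*]$. Hence $\sup|e-\phi|=o(\sup|\phi|)$. The function $\phi$ is analytic, is not identically zero, and vanishes at $t^*$. Therefore $\sup|\phi|=|\phi(t_k)|>0$ for large $k$, which contradicts $e(t_k)=0$. ∎

## Appendix B: Proof of Lemma 5

Scale $x_r$ so that $B_r=1$ and $\beta\ge0$. Put $a=-A_r\ge0$ and $\eta=c\xi$. Fix a solution, and let $\Psi(t,\tau)=A_\rho^{N(\tau,t)}e^{-a(t-\tau)}$.

Let $\sigma(t)=\int\Psi(t,\tau)\sin\omega\tau\,d\tau$, integrated from the initial time to $t$. Splitting the integral as in Lemma 3 shows that $\sigma=O(h)$. Set $p=x_r-\sigma$ and $\chi=(p,\xi)$. Then $\dot\chi=\bar A\chi+O(h)$ during flow, a reset multiplies $p$ by $A_\rho$, and for any $t\ge t_0$,

$$p(t)=\Psi(t,t_0)p(t_0)+\int_{t_0}^t\Psi(t,\tau)\eta(\tau)\,d\tau. \tag{17}$$

Write $|\chi|^2=\chi^TP\chi$. Fix $t_0$ and an integer $\Theta\ge1$, and let

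$$M=h+\sup_{[t_0,t_0+\Theta]}|\chi|,\qquad M_0=|\chi(t_0)|+h\Theta.$$

Below, $C$ denotes constants independent of $h$, $\Theta$, $t_0$ and the solution. On $[t_0,t_0+\Theta]$, $\xi$ is $CM$-Lipschitz.

*Step 1: the combined effect of the resets.* A reset changes $|\chi|^2$ by

$$-\rho(1-A_\rho^2)p^2-2\beta(1-A_\rho)p\eta.$$

By (11), for $t\in[t_0,t_0+\Theta]$,

$$|\chi(t)|^2+2\epsilon\int_{t_0}^t\xi^T\xi\le|\chi(t_0)|^2+Ch\Theta M-2\beta(1-A_\rho)\Sigma, \tag{18}$$

where $\Sigma$ is the sum of $p\eta$ over the resets in $[t_0,t)$. Substituting (17) gives

$$\Sigma=Y(t_0)p(t_0)+\int_{t_0}^tY(\tau)\eta(\tau)\,d\tau,\qquad Y(\tau)=\sum_{i\ge0}A_\rho^ie^{-a(\tau_i-\tau)}\eta(\tau_i).$$

Here $\tau_0<\tau_1<\cdots$ are the successive resets in $[\tau,t)$. Any resets at or beyond their accumulation point have weight zero. All sums converge absolutely since $\gamma<1$.

Let $\operatorname{sat}$ denote saturation at $\pm1$. Between the endpoints of an interval with no interior reset, $\operatorname{sat}\eta$ changes by at most $ChM$. For intervals of length at most $2h$, this is the Lipschitz bound. On a longer interval $e$ has one sign, say $e\ge0$. Each endpoint is then within $2h$ of a point of the interval where $\sin\omega t=-1$, and hence $\eta\ge1$. So $\operatorname{sat}\eta\in[1-ChM,1]$ at both endpoints.

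At a reset $|\eta|\le1$. It follows that $|\eta(\tau_i)-\operatorname{sat}\eta(\tau)|\le C(i+1)hM$, and therefore

$$Y(\tau)=\kappa(\tau)\operatorname{sat}\eta(\tau)+O(hM),\qquad\kappa(\tau)=\sum_iA_\rho^ie^{-a(\tau_i-\tau)}.$$

The terms of $\kappa$ are either all non-negative, or they alternate with decreasing modulus and start with a positive term. Thus $0\le\kappa\le1/(1-\gamma)$. Since $\eta\operatorname{sat}\eta\ge0$,

$$\Sigma\ge-C|\chi(t_0)|^2-Ch\Theta M^2.$$

Insert this in (18) and take the supremum over $t$. If $h\Theta$ is below a fixed constant, the $M^2$ term can be absorbed, which gives

$$M\le CM_0,\qquad\int_{t_0}^{t_0+\Theta}\xi^T\xi\le CM_0^2. \tag{19}$$

*Step 2: decay.* By (19), some unit subinterval $J$ has $\int_J\xi^T\xi\le CM_0^2/\Theta$. As $\xi$ is bounded by $CM_0$ and is $CM_0$-Lipschitz, $\sup_J|\xi|\le CM_0\Theta^{-1/3}$.

Let $n\ge1$ be an integer. If $J$ has at least $n$ interior resets, then (17) gives $|p(t')|\le CM_0(\gamma^n+\Theta^{-1/3})$ at its right endpoint $t'$.

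Otherwise $J$ has a reset-free open subinterval of length $1/n$. Integrate $\dot\xi=A_0\xi+bp+O(h)$ over it. Since $b\ne0$ and $h\le M_0/\Theta$, the mean value theorem gives a point $t'$ with $|p(t')|\le CnM_0\Theta^{-1/3}$.

In both cases $|\chi(t')|\le C(\gamma^n+n\Theta^{-1/3})M_0$, with $C$ independent of $n$. Applying (19) from $t'$ yields

$$|\chi(t_0+\Theta)|\le C(\gamma^n+n\Theta^{-1/3})M_0+Ch\Theta.$$

Choose first $n$ and then $\Theta$ so that the coefficient of $M_0$ is at most $1/2$. For all small $h$,

$$|\chi(t_0+\Theta)|\le\tfrac12|\chi(t_0)|+Ch\Theta.$$

Iterating this inequality, and using (19) and $\sigma=O(h)$, proves the lemma. ∎

## References

[1] J. C. Clegg, "A nonlinear integrator for servomechanisms," *Trans. AIEE, Part II*, vol. 77, 1958.

[2] I. Horowitz and P. Rosenbaum, "Non-linear design for cost of feedback reduction in systems with large parameter uncertainty," *Int. J. Control*, vol. 21, 1975.

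[3] Y. Guo, Y. Wang, and L. Xie, "Frequency-domain properties of reset systems with application in hard-disk-drive systems," *IEEE Trans. Control Syst. Technol.*, vol. 17, 2009.

[4] O. Beker, C. V. Hollot, and Y. Chait, "Forced oscillations in reset control systems," in *Proc. IEEE Conf. Decision and Control*, 2000.

[5] O. Beker, C. V. Hollot, Y. Chait, and H. Han, "Fundamental properties of reset control systems," *Automatica*, vol. 40, 2004.

[6] A. Ahmadi Dastjerdi, A. Astolfi, N. Saikumar, N. Karbasizadeh, D. Valério, and S. H. HosseinNia, "Closed-loop frequency analysis of reset control systems," arXiv:2001.10487.

[7] S. A. Hosseini and S. H. HosseinNia, "Frequency domain stability and convergence analysis for general reset control systems architecture," arXiv:2502.09309.

[8] X. Zhang and S. H. HosseinNia, "Enhancing the reliability of closed-loop describing function analysis for reset control applied to precision motion systems," arXiv:2412.00502.

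[9] S. J. A. M. van den Eijnden, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "A small-gain approach to incremental input-to-state stability analysis of hybrid integrator-gain systems," *IEEE Control Syst. Lett.*, 2023.

[10] S. A. Burden and S. D. Coogan, "Generalizing infinitesimal contraction analysis to hybrid systems," arXiv:1804.04122.

[11] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[12] A. Pavlov, N. van de Wouw, and H. Nijmeijer, "Frequency response functions for nonlinear convergent systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[13] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, 1996.
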